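# Nearly Nonnegative Orthogonal Matrices and the Projection Bound for the Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection bound of Hadley, Rendl and Wolkowicz keeps two defining properties of a permutation matrix, orthogonality and unit row and column sums, and drops nonnegativity. We determine how accurately nonnegativity has to be restored.

Let $n=q^2+q+1\ge 651$, with $q>0$ real. An orthogonal matrix $X$ of order $n$ with unit row and column sums and negative part $X_-$ has squared Frobenius distance at most $2(q+\sqrt q+1)\|X_-\|^2$ from a permutation matrix. Apart from permutation matrices, equality holds exactly for matrices built from projective planes of order $q$. For orthogonal matrices of any order $n\ge3$, the distance is at most 13 times the entrywise $\ell_{8/5}$ norm of $X_-$. No dimension-free bound holds with a larger exponent.

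For symmetric instances with constant row sums and no linear term, admitting negative entries of size $o(n^{-3/4})$ leaves a vanishing fraction of the worst-case gap. For infinitely many $n$ we construct such instances, with a gap of worst-case order, on which the tolerance $n^{-3/4}$ gives exactly the projection bound. No row, column or diagonal perturbation improves the bound on these instances.

**Key Words:** quadratic assignment problem, projection bound, orthogonal relaxation, error bounds, projective planes.

## 1 Introduction

Given symmetric $n\times n$ matrices $A,B$ and a matrix $C$, the *Quadratic Assignment Problem* QAP asks for the minimum of

$$f(X)=\operatorname{tr}AXBX^t+\operatorname{tr}CX^t$$

over the set $\Pi$ of permutation matrices. Eigenvalue bounds start from the identity

$$\Pi=\mathcal O\cap\mathcal E\cap\mathcal N. \tag{1.1}$$

Here $\mathcal O$ is the orthogonal group, $\mathcal E$ is the set of matrices with unit row and column sums, and $\mathcal N$ is the set of entrywise nonnegative matrices.

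The bounds of [8, 12] use only $\mathcal O$. Hadley, Rendl and Wolkowicz [9] added $\mathcal E$ and obtained the projection bound PB. If $C=0$ and $A$ has constant row sums, then PB is attained at an explicit $X\in\mathcal O\cap\mathcal E$. As they observe, only negative entries can then prevent $X$ from solving QAP. (Without the assumption on the row sums, minimization over $\mathcal O\cap\mathcal E$ is NP-hard [5].)

This raises two questions. If $X$ is almost nonnegative, is PB almost exact? How much of the constraint $\mathcal N$ must be enforced to be sure of improving on PB?

We answer both through a sharp quantitative form of (1.1). Write $X_-$ for the negative part of $X$, and $\operatorname{dist}(X)$ for its distance to $\Pi$ in the Frobenius norm $\|\cdot\|$. Our main result is that, for $n=q^2+q+1\ge651$,

$$\operatorname{dist}(X)^2\le 2\,(q+\sqrt q+1)\,\|X_-\|^2\qquad\forall X\in\mathcal O\cap\mathcal E. \tag{1.2}$$

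The constant is best possible if and only if a projective plane of order $q$ exists. As $n\to\infty$ through all integers, the worst ratio $\operatorname{dist}(X)/\|X_-\|$ is $(\sqrt2+o(1))n^{1/4}$, both on $\mathcal O$ and on $\mathcal O\cap\mathcal E$. We also find the worst ratio, up to an absolute constant, for every entrywise $\ell_p$ norm of $X_-$.

The closest earlier result is the error bound of Chen, He and Zhang [4] for the sign-constrained Stiefel manifold. For square matrices it is linear in the residuals, with a coefficient of order $n$, or of order $\sqrt n$ when the residuals are small. We obtain the optimal order $n^{1/4}$ globally. Such estimates underlie methods that keep orthogonality and penalize negative entries, see [11, 15]. Rounding orthogonal matrices to permutations is studied in [2], and stability in terms of the permanent in [3].

Two of our ingredients come from other subjects. The orthogonal matrices attached to projective planes are known, and appear for instance in [1]. Counting closed walks of length four to single out projective planes is the method used by van Dam, Haemers and Koolen [7] for the energy of regular graphs. In our problem the entries are real and no degree is prescribed, so the 0–1 structure must itself be derived.

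Section 2 recalls the bounds of [9] and introduces the extremal matrices. Section 3 gives the estimates that hold for every $n$, and Section 4 proves (1.2). In Section 5 we derive the consequences for PB and construct instances showing that they are sharp. Section 6 contains some numerical values and the questions left open.

## 2 Orthogonal relaxation and plane matrices

Throughout, $n\ge3$, $u$ is the vector of ones, $J=uu^t$ and $Q=I-J/n$. The columns of the $n\times(n-1)$ matrix $V$ are an orthonormal basis of $u^\perp$, and $\hat A:=V^tAV$. We write $\langle X,Y\rangle=\operatorname{tr}XY^t$, and $X\circ Y$ for the entrywise product. The operator norm is $\|X\|_{op}$ and the entrywise $\ell_p$ norm is $|X|_p$. The entrywise positive and negative parts satisfy $X=X_+-X_-$.

For $X\in\mathcal O$ we have

$$\tfrac12\operatorname{dist}(X)^2=n-\max_{P\in\Pi}\langle X,P\rangle, \tag{2.1}$$

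so a nearest permutation matrix is found by solving a linear assignment problem.

The eigenvalue bound EVB and the projection bound PB of [9, (2.2) and Theorem 4.1] both have the form

$$\min_{Y\in\mathcal S}\varphi(Y)+\min_{P\in\Pi}\,(f-\varphi)(P). \tag{2.2}$$

For EVB one takes $\mathcal S=\mathcal O$ and $\varphi(Y)=\operatorname{tr}AYBY^t$. For PB one takes $\mathcal S=\mathcal O\cap\mathcal E$ and $\varphi(Y)=\operatorname{tr}(QAQ)Y(QBQ)Y^t$.

The improvement techniques of [8, 9, 12] first replace $A$ and $B$ by

$$A+gu^t+ug^t+\operatorname{diag}(y),\qquad B+hu^t+uh^t+\operatorname{diag}(z), \tag{2.3}$$

where $g,h,y,z\in\mathbb R^n$, and adjust $C$ so that $f$ is unchanged on $\Pi$. We call this a *perturbation*.

An instance is *regular* if $C=0$ and $Au$ is a multiple of $u$.

**Theorem 2.1** [9, Lemma 3.1 and Corollary 4.1] *The elements of $\mathcal O\cap\mathcal E$ are the matrices $Y=J/n+V\hat YV^t$ with $\hat Y$ orthogonal of order $n-1$. For a regular instance, $f(Y)-\operatorname{tr}\hat A\hat Y\hat B\hat Y^t$ is constant on $\mathcal O\cap\mathcal E$, and $PB=\min\{f(Y):Y\in\mathcal O\cap\mathcal E\}$.*

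Define the real number $q\ge1$ by $n=q^2+q+1$, and put

$$s:=\sqrt q,\qquad \kappa:=s^2+s+1,\qquad \alpha:=\frac{s+1}{\kappa},\qquad \beta:=\frac1{s\kappa},\qquad d_*:=\frac{s^2}{\kappa^2}.$$

From $n=\kappa(s^2-s+1)$ and $\kappa^2-s^2=(s^2+1)(s+1)^2$ we get

$$\alpha+\beta=\frac1s,\qquad 2\beta+n\beta^2=\frac1q,\qquad 1-\alpha=\kappa d_*,\qquad 1-d_*=(q+1)\alpha^2. \tag{2.4}$$

Also $\beta\le n^{-3/4}$, because $(s^2-s+1)^3\le s^4\kappa$.

Suppose that $M$ is the point–line incidence matrix of a projective plane of order $q$. Then $M^tM=MM^t=qI+J$, and all row and column sums of $M$ equal $q+1$. We call

$$X_M:=\frac1sM-\beta J$$

a *plane matrix*. Its entries are $\alpha$ and $-\beta$.

**Lemma 2.1** *A plane matrix $X$ lies in $\mathcal O\cap\mathcal E$ and satisfies*

$$\|X_-\|^2=nd_*,\qquad \operatorname{dist}(X)^2=2n(1-\alpha)=2\kappa\|X_-\|^2.$$

**Proof.** The row and column sums are $(s^2+1)/s-n\beta=1$. On $u^\perp$ the matrix $X$ acts as $M/s$, which maps $u^\perp$ isometrically to itself. Thus $X\in\mathcal O\cap\mathcal E$.

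Each row has $q^2$ negative entries, and $q^2\beta^2=d_*$. The incidence graph is regular and bipartite, so it has a perfect matching. Hence the maximum in (2.1) is $n\alpha$. □

So a plane matrix has only about a fraction $n^{-1/2}$ of its squared norm in negative entries. Nevertheless it is asymptotically orthogonal to every permutation matrix.

## 3 Distance to the permutation matrices

We begin with two elementary lemmas. The first is an averaging argument of the kind used by Marcus and Ree [10].

**Lemma 3.1** *If $X\in\mathcal O$ and $W$ is doubly stochastic, then $\frac12\operatorname{dist}(X)^2\le n-\langle X,W\rangle$. In particular,*

$$\tfrac12\operatorname{dist}(X)^2\le n-\sum_{i,j}x_{ij}^3\le n-|X_+|_4^4+\|X_-\|^2. \tag{3.1}$$

**Proof.** By Birkhoff's theorem $W$ is a convex combination of permutation matrices, so the first claim follows from (2.1). For (3.1), take $W=X\circ X$. Then use $x^3\ge x^4$ on $[0,1]$ and $x^3\ge-x^2$ on $[-1,0]$. □

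**Lemma 3.2** *Every $Z\in\mathcal N$ satisfies*

$$|Z|_4^4\ge\frac2n\|Z\|^4-\|Z^tZ\|^2. \tag{3.2}$$

*If $X\in\mathcal O$ and $0\le Z\le X_+$ entrywise, then*

$$\tfrac12\operatorname{dist}(X)^2\le\|Z^tZ-I\|^2+2(n-\|Z\|^2)+\|X_-\|^2. \tag{3.3}$$

**Proof.** All terms of

$$\|Z^tZ\|^2=\sum_{i,j,k,l}z_{ij}z_{kj}z_{kl}z_{il}$$

are nonnegative. The terms with $i=k$ sum to $\sum_i(\sum_jz_{ij}^2)^2\ge\|Z\|^4/n$. The same lower bound holds for the terms with $j=l$. The terms in both groups sum to $|Z|_4^4$. This proves (3.2).

Put $m=\|Z\|^2$. Since $\|Z^tZ\|^2=\|Z^tZ-I\|^2+2m-n$, we obtain

$$n-|Z|_4^4\le\|Z^tZ-I\|^2+\frac{2m(n-m)}n\le\|Z^tZ-I\|^2+2(n-m).$$

Now apply (3.1) and $|Z|_4\le|X_+|_4$. □

These lemmas already give the asymptotically best constant for the Frobenius norm.

**Theorem 3.1** *Let $X\in\mathcal O$ and $w=\|X_-\|$. Then*

$$\tfrac12\operatorname{dist}(X)^2\le w^2\big((w+2)^2+3\big) \tag{3.4}$$

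*and*

$$\operatorname{dist}(X)\le\sqrt2\,(n^{1/4}+2)\,w. \tag{3.5}$$

*Conversely, as $n\to\infty$ there are $X\in(\mathcal O\cap\mathcal E)\setminus\Pi$ with $\operatorname{dist}(X)\ge(\sqrt2-o(1))\,n^{1/4}\|X_-\|$.*

**Proof.** Write $N=X_-$ and take $Z=X_+=X+N$ in (3.3). Then $n-\|Z\|^2=w^2$, and

$$Z^tZ-I=X^tN+N^tX+N^tN$$

has norm at most $2w+w^2$. This gives (3.4).

Let $r=n^{1/4}>5/4$. If $w\le r-\frac12$, then $(w+2)^2+3\le(r+2)^2$, and (3.5) follows from (3.4). Otherwise $w(r+2)\ge r^2+\frac12\ge\sqrt{n+1}$. Lemma 3.1 with $W=J/n$ gives $\frac12\operatorname{dist}(X)^2\le n+1$, so (3.5) holds again.

For the converse, let $q_0$ be the largest prime with $m:=q_0^2+q_0+1\le n$. Let $X$ be the direct sum of an $m\times m$ plane matrix and $I_{n-m}$. The identity block changes neither $\|X_-\|$ nor $\operatorname{dist}(X)$, because one permutation selects a largest entry in every row. By Lemma 2.1 the ratio is at least $\sqrt2\,m^{1/4}$. The prime number theorem gives $m=(1-o(1))n$. □

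In the setting of [4] this yields the following bound.

**Corollary 3.1** *With $K=\sqrt2(n^{1/4}+2)$, every real $n\times n$ matrix $Z$ satisfies*

$$\operatorname{dist}(Z)\le K\|Z_-\|+(K+1)\|Z^tZ-I\|.$$

**Proof.** Let $X$ be an orthogonal polar factor of $Z$. Then $\|Z-X\|\le\|Z^tZ-I\|$, since $|\sigma-1|\le|\sigma^2-1|$ for each singular value $\sigma$. Apply (3.5) together with $\|X_-\|\le\|Z_-\|+\|Z-X\|$. □

For other norms we treat large and small negative entries separately.

**Lemma 3.3** *Let $X\in\mathcal O$ and $X_-=N_1+N_2$, where $N_1,N_2\ge0$ have disjoint supports. Put $S=|N_1|_{4/3}^{4/3}$ and $T=\|N_2\|^2$. Then*

$$\tfrac12\operatorname{dist}(X)^2\le47S+19T+16T^2.$$

**Proof.** Let $N=X_-$ and $\delta=\|N\|^2$. All entries of $N$ are at most 1, so $\delta\le S+T$.

Call a row or column *heavy* if the $4/3$-th powers of its entries in $N_1$ sum to more than 1. There are at most $S$ heavy rows and at most $S$ heavy columns. A prime on a matrix indicates that these rows and columns have been set to zero.

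We have $\|X'\|_{op}\le1$ and $\|X'\|^2\ge n-2S$. The eigenvalues of $I-X'^tX'$ lie in $[0,1]$, so

$$\|I-X'^tX'\|^2\le\operatorname{tr}(I-X'^tX')\le2S.$$

Next let $G=N_1'$. The following step is a matrix form of Young's convolution inequality. For nonnegative $a,b,c,d$, the arithmetic–geometric mean inequality gives

$$abcd\le\tfrac14\big[(abc)^{4/3}+(bcd)^{4/3}+(cda)^{4/3}+(dab)^{4/3}\big].$$

Apply this to each term of $\|G^tG\|^2=\sum g_{ij}g_{kj}g_{kl}g_{il}$. The four resulting sums are equal, and therefore

$$\|G^tG\|^2\le\sum_{k,j}g_{kj}^{4/3}\Big(\sum_ig_{ij}^{4/3}\Big)\Big(\sum_lg_{kl}^{4/3}\Big)\le S.$$

The Schatten 4-norm $Y\mapsto\|Y^tY\|^{1/2}$ satisfies the triangle inequality and is at most the Frobenius norm. Hence

$$\|N'^tN'\|\le(S^{1/4}+T^{1/2})^2\le2\sqrt S+2T.$$

Take $Z=(X_+)'=X'+N'$. Then $n-\|Z\|^2\le2S+\delta$, and

$$\|Z^tZ-I\|^2\le\big(\sqrt{2S}+2\sqrt\delta+2\sqrt S+2T\big)^2\le24S+16\delta+16T^2.$$

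By (3.3), $\frac12\operatorname{dist}(X)^2\le28S+19\delta+16T^2$, which proves the claim. □

**Theorem 3.2** *Every $X\in\mathcal O$ satisfies*

$$\tfrac12\operatorname{dist}(X)^2\le82\,|X_-|_{8/5}^2. \tag{3.6}$$

*For $n\ge7$, $1\le p\le\infty$ and $\rho=\max\{0,\frac54-\frac2p\}$,*

$$\tfrac17\,n^\rho\le\sup_{X\in\mathcal O\setminus\Pi}\frac{\operatorname{dist}(X)}{|X_-|_p}\le13\,n^\rho.$$

*The same bounds hold with $\mathcal O\cap\mathcal E$ in place of $\mathcal O$. In particular, the supremum is bounded in $n$ if and only if $p\le8/5$.*

**Proof.** Put $\Lambda=|X_-|_{8/5}$. If $\Lambda\le1$, use Lemma 3.3 with $N_1=0$ and note that $T^2\le T\le\Lambda^2$.

If $\Lambda>1$, let $N_1$ contain the entries of $X_-$ that exceed $\tau=\Lambda^{-3/2}$. Then

$$S\le\tau^{-4/15}\Lambda^{8/5}=\Lambda^2,\qquad T\le\tau^{2/5}\Lambda^{8/5}=\Lambda,$$

and (3.6) follows. The upper bound on the supremum now comes from $|X_-|_{8/5}\le n^\rho|X_-|_p$ and $164<13^2$.

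For the lower bound, let $X$ be the direct sum of an $m\times m$ plane matrix and an identity matrix. For planes of order at least 2 we have $1-\alpha>0.45$. Hence $\operatorname{dist}(X)\ge0.9\sqrt m$, while $|X_-|_p\le m^{2/p-3/4}$. The ratio is therefore at least $0.9\,m^{5/4-2/p}$.

For $p\le8/5$ take $m=7$. For $p>8/5$ take $m$ as in the proof of Theorem 3.1, where Bertrand's postulate gives $m>n/4$. Both $0.9\cdot7^{-3/4}$ and $0.9\cdot4^{-5/4}$ exceed $1/7$. □

## 4 The exact constant

In this section $n\ge651$, that is, $s\ge5$. Since $\alpha$ and $d_*$ decrease with $s$, we have

$$\kappa\ge31,\qquad\alpha\le\tfrac6{31},\qquad d_*\le\tfrac{25}{961}.$$

For $X\in\mathcal O$ put

$$d:=\frac1n\|X_-\|^2,\qquad\eta:=1-\frac1n\sum_{i,j}x_{ij}^3,\qquad\mu:=\frac1n|X_+|_4^4.$$

We replace each step of the proof of Theorem 3.1 by one that is an equality for plane matrices. First we bound $\mu$ in terms of $d$, then $\eta$ in terms of $\mu$ and $d$, and finally the distance in terms of $\eta$.

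Define

$$\gamma:=\frac{n-2}{\sqrt{n-1}},\qquad\psi(d):=2\sqrt{d(1-d)}+\gamma d,\qquad\Phi(d):=(1-d)^2\big(1-\psi(d)^2\big).$$

**Lemma 4.1** *If $X\in\mathcal O$ and $d\le\frac12$, then $\mu\ge\Phi(d)$.*

**Proof.** For $x\in\mathbb R^n$ let $\operatorname{sd}(x)=\|Qx\|/\sqrt n$ be the standard deviation of its entries. We need the classical bound on sample kurtosis [6], in the form

$$\operatorname{sd}(\xi\circ\xi)\le\gamma\,\operatorname{sd}(\xi)^2\qquad\forall\,\xi\perp u. \tag{4.1}$$

Here is a short proof. Let $y\perp u$ be a unit vector. The matrix $V^t\operatorname{diag}(y)V$ has order $n-1$, trace 0 and squared norm $1-2/n$. By Cauchy–Schwarz, each of its eigenvalues has square at most $\frac{n-2}{n-1}(1-\frac2n)=\gamma^2/n$. Thus $y^t(\xi\circ\xi)\le\gamma\|\xi\|^2/\sqrt n$. Maximizing over $y$ gives (4.1).

Now let $\sigma$ be the vector of singular values of $X_+$, with mean $m$ and variance $\nu$. The mean of $\sigma\circ\sigma$ is $1-d$. Since $X$ is orthogonal, $m\ge\langle X,X_+\rangle/n=1-d$. Therefore

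$$\nu=1-d-m^2\le d(1-d)\le\tfrac12(1-d).$$

Write $\sigma=mu+\xi$. The triangle inequality and (4.1) give

$$\operatorname{sd}(\sigma\circ\sigma)\le2m\sqrt\nu+\gamma\nu=2\sqrt{\nu(1-d-\nu)}+\gamma\nu.$$

The right side increases with $\nu$ on $[0,\frac12(1-d)]$, so it is at most $(1-d)\psi(d)$. By (3.2),

$$\mu\ge2(1-d)^2-\frac1n\sum_i\sigma_i^4=(1-d)^2-\operatorname{sd}(\sigma\circ\sigma)^2\ge\Phi(d).\qquad\square$$

We need the values of these functions at $d_*$. We have

$$\sqrt{d_*(1-d_*)}=\frac{s(s+1)\sqrt{s^2+1}}{\kappa^2},\qquad\gamma=\frac{s^4+s^2-1}{s\sqrt{s^2+1}}.$$

The polynomial identities

$$2(s+1)(s^2+1)+s^4+s^2-1=\kappa^2,\qquad\kappa^2-2s^2+(s+1)(s^4+s^2-1)=s\kappa^2$$

then give

$$\psi(d_*)=\frac s{\sqrt{s^2+1}},\qquad\psi'(d_*)=\frac{\kappa}{\sqrt{1-d_*}}>\kappa,\qquad\Phi(d_*)=(q+1)\alpha^4. \tag{4.2}$$

We shall compare $X$ with a *model row*. This is the measure with weight $q+1$ at $\alpha$ and weight $q^2$ at $-\beta$, and it is defined whether or not a plane exists. Its total weight is $n$, and its first and second moments equal 1.

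Since $x^3=(\alpha-\beta)x^2+\alpha\beta x$ at both points, the third moment of the model row is $1-\eta_*$, where

$$\eta_*:=(1-\alpha)(1+\beta)=(\kappa+1/s)\,d_*. \tag{4.3}$$

The values of $d,\eta,\mu$ for the model row are thus $d_*,\eta_*,\Phi(d_*)$.

**Lemma 4.2** *Let $0\le\lambda\le1/(1+2\alpha)$. There is a number $c$ with $\kappa/q<c<\kappa$ such that every $X\in\mathcal O$ satisfies*

$$\eta-\eta_*\le c\,(d-d_*)-\lambda\big(\mu-\Phi(d_*)\big). \tag{4.4}$$

*Equality implies that every entry of $X$ is $\alpha$ or $-\beta$.*

**Proof.** Put $\theta=1-2\alpha\lambda$, so that $\theta\ge\lambda$ and $\frac{31}{43}\le\theta\le1$. Define

$$b:=\frac{\alpha(\theta\alpha^2-\beta^2)}{2\beta(\alpha+\beta)},\qquad c:=b\Big(1-\frac{\beta^2}{\alpha^2}\Big)+2\beta+2\alpha\theta+\lambda\alpha^2.$$

Comparing coefficients shows that

$$(x+\beta)^2(x+b)-cx^2-\lambda x^4=(x-\alpha)^2\Big(\frac{\beta^2b}{\alpha^2}+\theta x-\lambda x^2\Big). \tag{4.5}$$

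Using $\alpha/\beta=s(s+1)$ and $s\alpha=1-1/\kappa$, we find

$$b=\frac{s+1}2\Big[\theta\Big(1-\frac1\kappa\Big)^2-\frac1{\kappa^2}\Big].$$

The bracket lies between $2/3$ and 1, so $2\le b\le(s+1)/2$. Since $\beta/\alpha\le1/30$, it follows that $c>3/2>\kappa/q$. Also $c\le b+2/s+\alpha^2<\kappa$.

Consider the function

$$H(x):=(x+\beta)^2(x+b)-cx_+^2-\lambda x_+^4.$$

It is nonnegative on $[-1,0]$ because $b\ge2$, and on $[0,1]$ by (4.5). Its only zeros in $[-1,1]$ are $\alpha$ and $-\beta$.

Sum $H$ over the entries of $X$ and divide by $n$. Then subtract the integral of $H$ over the model row, which is zero. The constant and quadratic terms of $(x+\beta)^2(x+b)$ cancel, and we obtain

$$\frac1n\sum_{i,j}H(x_{ij})=-(\eta-\eta_*)+(\beta^2+2\beta b)\Big(\frac{u^tXu}n-1\Big)+c(d-d_*)-\lambda\big(\mu-\Phi(d_*)\big).$$

Both claims follow, since $u^tXu\le n$. □

We can now prove the main result. The constraint $\mathcal E$ enters only at the end, where it provides a better matrix $W$ for Lemma 3.1.

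**Theorem 4.1** *Let $n=q^2+q+1\ge651$ and $\kappa=q+\sqrt q+1$. Then*

$$\operatorname{dist}(X)^2\le2\kappa\,\|X_-\|^2\qquad\forall X\in\mathcal O\cap\mathcal E. \tag{4.6}$$

*Equality holds if and only if $X$ is a permutation matrix or a plane matrix. The constant $2\kappa$ is best possible if and only if a projective plane of order $q$ exists. Moreover,*

$$\operatorname{dist}(X)^2\le2\big(\kappa+q^{-1/2}\big)\|X_-\|^2\qquad\forall X\in\mathcal O. \tag{4.7}$$

**Proof.** Let $X\in\mathcal O$. If $d=0$, then $X\in\Pi$ by (3.4). Assume $d>0$.

*Case 1: $d<d_*$ and $\psi(d)\le\frac12$.* By (3.1) and Lemma 4.1,

$$\eta\le1-\Phi(d)+d\le\psi(d)^2+3d.$$

Put $r=\psi(d)/\sqrt d$. Then $r\le2+\gamma\sqrt d=2+\gamma\psi(d)/r$. Since $\gamma<s^2+1$ and $s\ge5$,

$$r(r-2)\le\gamma/2<(s^2+1)/2<s(s-2).$$

Hence $r<s$, and (3.1) gives

$$\tfrac12\operatorname{dist}(X)^2\le(q+3)\|X_-\|^2. \tag{4.8}$$

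As $q+3<\kappa$, both (4.6) and (4.7) hold strictly.

In the other two cases we show that

$$\eta-\eta_*\le L\,(d-d_*)\qquad\text{for every }L\in[\kappa,\ \kappa+\kappa/q], \tag{4.9}$$

with equality only if every entry of $X$ is $\alpha$ or $-\beta$.

*Case 2: $d<d_*$ and $\psi(d)>\frac12$.* The function $\psi$ is concave, so (4.2) gives $\psi(d_*)-\psi(d)\ge\kappa(d_*-d)$. In particular $\psi(d)<\psi(d_*)<1$. By Lemma 4.1,

$$\mu-\Phi(d_*)\ge(1-d_*)^2\big(\psi(d_*)^2-\psi(d)^2\big)\ge(1-d_*)^2\big(\psi(d_*)+\tfrac12\big)\,\kappa\,(d_*-d).$$

Take $\lambda=1/(1+2\alpha)$. For $s\ge5$,

$$\lambda\,(1-d_*)^2\big(\psi(d_*)+\tfrac12\big)\ge0.72\cdot0.948\cdot1.48>1.$$

Thus (4.4) yields $\eta-\eta_*<-(c+\kappa)(d_*-d)$. Since $c>\kappa/q$, this proves (4.9) with strict inequality.

*Case 3: $d\ge d_*$.* Take $\lambda=0$ in Lemma 4.2. Since $c<\kappa$, we get (4.9) and its equality condition.

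We now finish Cases 2 and 3. Taking $L=\kappa+1/s$ and using (4.3) gives $\eta\le(\kappa+1/s)d$. Together with (3.1), this proves (4.7).

Suppose that also $X\in\mathcal E$. By (2.4), the matrix $W$ with entries

$$w_{ij}=\frac{(x_{ij}+\beta)^2}{1+1/q}$$

is doubly stochastic. It satisfies

$$\frac1n\langle X,W\rangle=\frac{1-\eta+2\beta+\beta^2}{1+1/q}.$$

For the model row, the same expression equals $(q+1)\alpha(\alpha+\beta)^2/(1+1/q)=\alpha$. So (4.9) with $L=\kappa+\kappa/q$ gives

$$\frac1n\langle X,W\rangle=\alpha-\frac{\eta-\eta_*}{1+1/q}\ge\alpha-\kappa(d-d_*)=1-\kappa d.$$

Lemma 3.1 now proves (4.6).

If equality holds in (4.6) and $d>0$, then every entry of $X$ is $\alpha$ or $-\beta$. Hence $M:=s(X+\beta J)$ is a 0–1 matrix, and by (2.4)

$$M^tM=MM^t=q\big(I+(2\beta+n\beta^2)J\big)=qI+J.$$

Thus $q$ is an integer and $M$ is the incidence matrix of a projective plane of order $q$. The converse is Lemma 2.1.

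Finally, suppose that no such plane exists. In Case 1 the ratio $\operatorname{dist}(X)^2/\|X_-\|^2$ is at most $2(q+3)$, by (4.8). The matrices of $\mathcal O\cap\mathcal E$ in Cases 2 and 3 lie in a compact subset of $(\mathcal O\cap\mathcal E)\setminus\Pi$. On that subset the ratio is continuous and less than $2\kappa$. So the supremum is less than $2\kappa$. □

## 5 Consequences for the projection bound

In this section all instances are regular, and $QAP$ denotes the optimal value. The *spread* of a symmetric matrix is the difference of its extreme eigenvalues. Let $\omega$ be the product of the spreads of $\hat A$ and $\hat B$.

To interpolate between PB and QAP, we enforce nonnegativity up to a tolerance $\varepsilon\ge0$:

$$R(\varepsilon):=\min\{f(X):X\in\mathcal O\cap\mathcal E,\ x_{ij}\ge-\varepsilon\ \ \forall i,j\}.$$

Then $R(0)=QAP$ and $R(1)=PB$.

**Theorem 5.1** *Let a regular instance be given.*

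*(a) Let $X$ minimize $f$ over $\mathcal O\cap\mathcal E$, and let $P\in\Pi$ be nearest to $X$. Then*

$$QAP-PB\le f(P)-PB\le\omega\cdot\min\big\{n,\ 82\,|X_-|_{8/5}^2\big\}.$$

*If $n\ge651$, then also $f(P)-PB\le\omega\kappa\|X_-\|^2$.*

*(b) For every $\tau\ge0$,*

$$QAP-R(\tau n^{-3/4})\le\big(\tau^2+3\tau n^{-1/4}\big)\,\omega n.$$

**Proof.** We use Theorem 2.1. Adding multiples of the identity to $\hat A$ and $\hat B$ changes $f$ by a constant. So we may assume that $\|\hat A\|_{op}\|\hat B\|_{op}=\omega/4$.

(a) Stationarity at $X$ means that $\hat A$ commutes with $\hat X\hat B\hat X^t$. Choose a common orthonormal eigenbasis, with eigenvalues $a_i$ and $b_i$ respectively. Let $U$ represent $\hat P\hat X^t$ in this basis. Then

$$f(P)-f(X)=\sum_{i,j}a_ib_j(U_{ij}^2-\delta_{ij})\le\frac\omega2\sum_i(1-U_{ii}^2)\le\omega\sum_i(1-U_{ii})=\frac\omega2\operatorname{dist}(X)^2.$$

The three bounds follow from Lemma 3.1 with $W=J/n$, from (3.6), and from (4.6).

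(b) Let $X$ attain $R(\tau n^{-3/4})$ and let $P\in\Pi$ be nearest to $X$. Then

$$f(P)-f(X)=\operatorname{tr}\hat A(\hat P-\hat X)\hat B(\hat P+\hat X)^t\le\frac\omega2\sqrt n\,\operatorname{dist}(X).$$

Put $w=\|X_-\|\le\tau n^{1/4}$. By (3.4), $\operatorname{dist}(X)^2\le22w^2+4w^4$. Hence $\operatorname{dist}(X)\le5w+2w^2$, and the claim follows. □

Thus the gap of PB never exceeds $\omega n$, and a tolerance $o(n^{-3/4})$ reduces it to $o(\omega n)$. We now show that the tolerance $n^{-3/4}$ may give no improvement at all.

We use two standard facts, in which $c_0,C_0>0$ are absolute constants.

- The Hanson–Wright inequality [13]. If $\xi$ is a vector of independent uniform signs, $H\ne0$ is a real square matrix and $r>0$, then
$$\Pr\big(|\xi^tH\xi-\operatorname{tr}H|>r\big)\le2\exp\big(-c_0\min\{r^2/\|H\|^2,\ r/\|H\|_{op}\}\big).$$
- The norm bound [14, Theorem 4.4.5]. An $n\times n$ matrix with independent mean-zero entries in $[-1,1]$ has operator norm at most $C_0\sqrt n$ with probability at least $1-2e^{-n}$.

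**Theorem 5.2** *There are absolute constants $c_1,C_1>0$ with the following property. For every sufficiently large odd prime power $q$ there is a regular instance of size $n=q^2+q+1$, with integer matrices $A,B$ having zero diagonals and zero row sums, such that:*

*(a) $PB=-qn(q^2-1)$, and this value is attained at a plane matrix. In particular, $R(\varepsilon)=PB$ for all $\varepsilon\ge n^{-3/4}$.*

*(b) Every $P\in\Pi$ satisfies $|f(P)|\le C_1\sqrt{(\log n)/n}\;|PB|$, and $QAP-PB\ge c_1\omega n$.*

*(c) After any perturbation (2.3), both the eigenvalue bound and the projection bound are at most $-qn(q^2-1)$.*

**Proof.** Let $M$ be the incidence matrix of a plane of order $q$, with rows indexed by points, and let $X=X_M$.

Split the $q+1$ points of each line into pairs. To a pair $\{i,i'\}$ with $i<i'$ attach the vector $e_i-e_{i'}$. For any two pairs of the same line, with vectors $v$ and $w$, form the matrix $G=vw^t+wv^t$. This gives $m=n(q^2-1)/8$ matrices $G_1,\dots,G_m$.

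Each $G_k$ has zero diagonal, zero row sums, and eight nonzero entries, all equal to $\pm1$. Their supports are disjoint, since two points determine a line. Moreover, if $\ell$ is a column of $M$, then

$$\ell^tG_k\ell=2(\ell^tv)(\ell^tw)=0.$$

Indeed, both factors vanish for the line that defines $G_k$. Any other line contains at most one of the four points involved, so one factor vanishes.

With independent uniform signs $\xi_k$, put

$$A:=\sum_k\xi_kG_k,\qquad B:=-M^tAM=-qX^tAX.$$

Both matrices are symmetric and integral, with zero diagonals and zero row sums. Also $\|A\|^2=8m$.

(a) For $Y\in\mathcal O$ and $U=YX^t$, Cauchy–Schwarz gives

$$f(Y)=-q\langle A,UAU^t\rangle\ge-q\|A\|^2=-qn(q^2-1).$$

Equality holds at $Y=X$, whose entries are at least $-\beta\ge-n^{-3/4}$.

(b) Fix $P\in\Pi$ and let $U=PX^t$. Then $f(P)=-q\,\xi^tH\xi$, where $H_{kl}=\langle G_k,UG_lU^t\rangle$. The matrices $G_k/\sqrt8$ are orthonormal, so $\|H\|_{op}\le8$ and $\|H\|\le8\sqrt m\le3n$.

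The entries of $U$ are $\alpha$ and $-\beta$. Hence $|v^tUw|\le2/s$ for any two pair vectors $v,w$, equal or not. It follows that

$$|H_{kk}|=2\big|(v^tUv)(w^tUw)+(v^tUw)(w^tUv)\big|\le16/q,$$

and so $|\operatorname{tr}H|\le16m/q\le2n^{3/2}$.

Apply the Hanson–Wright inequality with $r$ equal to a sufficiently large constant times $n^{3/2}\sqrt{\log n}$. The failure probability is then at most $n^{-2n}$. By a union bound, with probability tending to 1,

$$|f(P)|=O\big(q\,n^{3/2}\sqrt{\log n}\big)\qquad\text{for all }P\in\Pi.$$

Since $|PB|=(1-o(1))qn^2$, this is the first claim.

Next, $A$ is a sum of eight matrices, each of which contains one nonzero entry from every $\xi_kG_k$. Each of the eight has independent mean-zero entries. So $\|A\|_{op}\le8C_0\sqrt n$ with probability tending to 1. In that event $\omega\le4q\|A\|_{op}^2=O(qn)$. Fixing signs for which both events occur proves (b).

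(c) If a matrix has the form (2.3), then so does its product with $Q$ on both sides. By (2.2), it therefore suffices to prove

$$\min_{Y\in\mathcal O\cap\mathcal E}\varphi(Y)\le f(X)+\max_{P\in\Pi}\,(\varphi-f)(P) \tag{5.1}$$

whenever $\varphi(Y)=\operatorname{tr}A'YB'Y^t$ and $A',B'$ are the matrices in (2.3).

On $\mathcal E$, the terms of $\varphi$ that contain $g$ or $h$ are linear in $Y$. So there is a matrix $L$ such that, for $Y\in\mathcal O\cap\mathcal E$,

$$(\varphi-f)(Y)=\langle\operatorname{diag}(z),Y^tAY\rangle+\langle\operatorname{diag}(y),YBY^t\rangle+y^t(Y\circ Y)z+\langle L,Y\rangle. \tag{5.2}$$

On $\Pi$ the first two terms vanish, and (5.2) equals $\langle yz^t+L,Y\rangle$.

Put $X_0=X-J/n$ and $Y=J/n+\zeta X_0$, where $\zeta$ is a random sign with mean

$$\theta=\frac{\alpha-\beta-2/n}{1-2/n}\in[-1,1].$$

Both values of $Y$ lie in $\mathcal O\cap\mathcal E$. Both satisfy $f(Y)=f(X)$, $Y^tAY=-B/q$ and $YBY^t=-qA$. So the first two terms of (5.2) vanish for them as well.

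The matrix $X_0$ has only the entries $\alpha-1/n$ and $-\beta-1/n$. Hence $X_0\circ X_0$ is $(\alpha-\beta-2/n)X_0$ plus a multiple of $J$. By the choice of $\theta$, each of $\mathbb E\,Y$ and $\mathbb E\,(Y\circ Y)$ is then $\theta X_0$ plus a multiple of $J$. Both have unit row sums, so they are the same matrix $W$.

Since $Y\circ Y$ is doubly stochastic, so is $W$. Therefore

$$\mathbb E\,\varphi(Y)=f(X)+\langle yz^t+L,W\rangle\le f(X)+\max_{P\in\Pi}\,(\varphi-f)(P),$$

which proves (5.1). □

A plane matrix satisfies $\kappa\|X_-\|^2\le n$ and $|X_-|_{8/5}^2\le n$. So on these instances all three bounds of Theorem 5.1(a) are attained up to an absolute constant.

If nonnegative data are preferred, one can add multiples of $J-I$ to $A$ and $B$. This changes $f$ only by a constant on $\mathcal O\cap\mathcal E$.

## 6 Numerical Values and Discussion

Table 6.1 evaluates the formulas of Lemma 2.1 for four planes. For the last two rows, Theorem 4.1 shows that the final column is the exact maximum over $(\mathcal O\cap\mathcal E)\setminus\Pi$.

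| $q$ | $n$ | smallest entry | $\Vert X_-\Vert^2/n$ | $\operatorname{dist}(X)^2/2n$ | $\operatorname{dist}(X)^2/\Vert X_-\Vert^2$ |
|---|---|---|---|---|---|
| 4 | 21 | $-1/14$ | 0.082 | 0.571 | 14 |
| 9 | 91 | $-1/39$ | 0.053 | 0.692 | 26 |
| 25 | 651 | $-1/155$ | 0.026 | 0.806 | 62 |
| 121 | 14763 | $-1/1463$ | 0.007 | 0.910 | 266 |

Table 6.1: Plane matrices

The experiments in [9] show that adding $\mathcal E$ can improve the eigenvalue bound greatly. By contrast, it has almost no effect on the stability of (1.1). When $n\ge651$ and a plane exists, the best constants in (4.6) and (4.7) differ by at most $2/\sqrt q$.

The entries of an orthogonal matrix have root mean square $n^{-1/2}$. Theorem 5.2 shows that PB can miss almost the whole distance to the average objective value, even when its minimizer has no entry below $-n^{-3/4}$. By Theorem 5.1, a minimizer whose negative entries have size $o(n^{-3/4})$ forces a gap $o(\omega n)$. For a regular instance, the norm $|X_-|_{8/5}$ gives a guarantee on the gap with no dimension factor. These statements concern relaxations that keep $X$ orthogonal. We make no claim about convex relaxations that use nonnegativity in other ways.

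Two questions remain open. We have proved (4.6) only for $n\ge651$, and we do not know whether it holds for all $n\ge3$. When no plane of order $q$ exists and $n\ge651$, the best constant in (4.6) is less than $2\kappa$. It is asymptotic to $2\sqrt n$, but we have not determined its exact value.
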